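\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\polylog}{polylog}

\title{\bfseries Sparse Matrix Multiplication Without a Support:\\ Subquadratic Rounds at Every Polynomial Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-bandwidth model, each of $n$ computers sends and receives one $O(\log n)$-bit message per round, and local computation is free. We consider the product of two $n\times n$ matrices with at most $d$ nonzeros in each row and column, where at most $d$ entries are requested from each row and column of the result.

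Brute force takes about $d^2$ rounds. Gupta et al.\ (SPAA 2022) obtained a smaller exponent, since improved to $3/2$, by assuming a \emph{support}: the positions of the nonzeros and of the requested entries are public. They asked whether this assumption can be removed. Without it, no exponent below $2$ was known for $d\le n^{1/3}$, even for detecting a triangle in a graph of degree $d$.

We break the quadratic barrier without a support at every polynomial density. For every $\eps>0$ there is a $\delta>0$ such that, for $d\ge n^{\eps}$, a randomized algorithm solves the problem in $O(d^{2-\delta})$ rounds, over any semiring whose elements fit in a message. The saving is small: $\delta=2^{-O(1/\eps^2)}$. As a consequence, in the CONGEST model all triangles of a network of maximum degree $\Delta\ge n^{\eps}$ can be listed in $O(\Delta^{1-\delta})$ rounds with high probability.
\end{abstract}

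\section{Introduction}

We ask how much communication is needed to multiply sparse matrices when nobody knows beforehand where their nonzeros are. Gupta, Hirvonen, Korhonen, Studen\'y, and Suomela~\cite{GHKSS} showed that matrices with $d$ nonzeros per row and column can be multiplied in polynomially fewer than $d^2$ rounds. Their algorithm and its successors~\cite{GKSSV,GSV} are given the sparsity pattern in advance, so they know for free which products $A_{ij}B_{jk}$ matter. Without this knowledge, finding those products is itself a bottleneck, even when there are very few of them.

We give the first algorithm that is polynomially subquadratic for every polynomial density and uses \emph{no advance knowledge of the pattern}. Section~\ref{sec:setting} defines the problem and Section~\ref{sec:model} the model.

\subsection{Setting: uniformly sparse matrices with unknown patterns}\label{sec:setting}

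The input consists of $n\times n$ matrices $A$ and $B$ over a semiring and a set of \emph{requested pairs} $(i,k)$. Every row and every column contains at most $d$ nonzeros of $A$, at most $d$ nonzeros of $B$, and at most $d$ requested pairs. For each requested pair we must compute
\[
X_{ik}=\sum_j A_{ij}B_{jk}.
\]
No assumption is made about the remaining entries of $AB$.

\paragraph{Application: triangles in bounded-degree graphs.}
Let $A=B$ be the adjacency matrix of a graph of maximum degree $d$, and request its edges. Over the integers, $X_{ik}$ is the number of triangles on the edge $\{i,k\}$. With a support, this counts triangles in a subgraph of a public graph of degree $d$. Without one, it counts triangles in an arbitrary graph of degree $d$.

\subsection{Low-bandwidth model without a support}\label{sec:model}

\paragraph{Low-bandwidth model.}
There are $n$ computers working in synchronous rounds. In a round, a computer may send one \emph{word} of $O(\log n)$ bits to any other computer, and no computer may be sent more than one word. Semiring elements fit in a word. Computer $i$ starts with row $i$ of $A$, row $i$ of $B$, and the requested pairs of row $i$, and it must finish with the values of those pairs. Only rounds are counted. The model is a close relative of the node-capacitated clique~\cite{NCC}.

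\paragraph{Unsupported version.}
The computers know $n$ and $d$, and nothing else about each other's input. They have private random bits. \emph{With high probability} means with probability at least $1-n^{-c}$, for any desired constant $c$.

\subsection{Contributions and prior work}

Table~\ref{tab:bounds} summarizes the known bounds. Without a support, the $O(dn^{1/3})$ bound, which comes from~\cite{CDKL}, improves on brute force only when $d>n^{1/3}$. Dense algorithms~\cite{CKKLPS} take at least $n$ rounds, so they do not help below this density either. The problem of removing the support was posed in~\cite{GHKSS} and repeated in~\cite{GKSSV,GSV}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Rounds & Support & Restrictions & Reference\\
\midrule
$O(d^{1.927})$ & needed & & \cite{GHKSS}\\
$O(d^{1.867})$ & needed & & \cite{GKSSV}\\
$O(d^{3/2})$ & needed & & \cite{GSV}\\
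\midrule
$O(d^2)$ & none & & brute force\\
$O(dn^{1/3})$ & none & & \cite{CDKL,GHKSS}\\
$O(d^{2-\delta})$ & none & randomized, $d\ge n^{\eps}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Uniformly sparse multiplication over semirings, ignoring polylogarithmic routing overhead.}\label{tab:bounds}
\end{table}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a $\delta=2^{-O(1/\eps^2)}$ with the following property. If $d\ge n^{\eps}$, then uniformly sparse matrix multiplication over any semiring whose elements fit in a word can be solved without a support in $O(d^{2-\delta})$ rounds of the low-bandwidth model, with high probability.
\end{theorem}

Another question in~\cite{GHKSS} is whether such savings carry over to the CONGEST model, where the input graph is also the network and each edge carries one word per round. There, triangles can be listed in $n^{1/3}\polylog n$ rounds~\cite{CPSZ}. In terms of the maximum degree $\Delta$, the best bound we know of is $O(\Delta/\log n+\log\log\Delta)$~\cite{HPZZ}. We improve the exponent of $\Delta$. As usual, \emph{listing} means that every triangle is reported by some node.

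\begin{theorem}\label{thm:congest}
For every $\eps\in(0,1]$ there is a $\delta=2^{-O(1/\eps^2)}$ with the following property. In an $n$-node network of maximum degree $\Delta\ge n^{\eps}$, where the nodes know $n$ and $\Delta$, all triangles can be listed in $O(\Delta^{1-\delta})$ rounds of the CONGEST model, with high probability.
\end{theorem}

These are polynomial improvements whenever $d$, respectively $\Delta$, equals $n^{\alpha}$ for a fixed $0<\alpha\le 1/3$. They do not reach the supported exponent $3/2$, and unlike the supported bounds they are not independent of $n$. We have not tried to optimize $\delta$.

\paragraph{Origins of the techniques.}
Alman and Vassilevska Williams~\cite{AV} recently used cancellation to compute selected entries of thin matrix products; see also~\cite{ANV}. Those sequential algorithms take time close to $n^2$, far above the total communication $nd^2$ that we have to beat.

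Our main tool comes from the \emph{shy hash functions} of Bringmann and Gorbachev~\cite{BG}, which are based on the designs of~\cite{NW,RRV}. From them we take the construction by overlapping windows, and the idea of summing over a bucket and then subtracting a structured correction. They apply the hash function once, to a complete grid of index pairs. We apply it to an arbitrary sparse graph through random labels, exchange the roles of its two arguments, and recurse on both the sums and the corrections. Serving several receivers with one sum is also the idea behind index coding~\cite{BK}.

Recovering a small set from its power sums is standard~\cite{EG}. Our treatment of pairs that lie in many triangles is a sampling version of the clustering in~\cite{GHKSS,GSV}.

\subsection{Open questions}

\begin{enumerate}[label=(\arabic*)]
\item Can $\delta$ be made independent of $\eps$? The stronger question of~\cite{GSV}, whether $O(d^{3/2})$ rounds suffice without a support, also remains open.
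\item Can the algorithm be made deterministic?
\item Our algorithm saves communication, not local work. Does the method have a sequential counterpart?
\end{enumerate}

\section{Proof overview and key ideas}

Throughout, $\eps$ is fixed, $n^{\eps}\le d\le n$, and $n$ is sufficiently large. Hidden constants may depend on $\eps$, and logarithms are binary.

\subsection{Pairs and triangles}\label{sec:instance}

To prove both theorems at once, we use a slightly more general setting. There are $p\le n$ computers, and matrix indices are positive integers of $O(\log n)$ bits. The matrices $A$ and $B$ have at most $d$ nonzeros per row and column, $A$ has at most $p$ nonzero rows, and $B$ has at most $p$ nonzero columns. There are at most $pd$ requested pairs. Each computer initially holds $O(d)$ entries and pairs. Write
\[
R_i=\{j:A_{ij}\ne0\},\qquad C_k=\{j:B_{jk}\neq 0\}.
\]
Pairs for which $R_i$ or $C_k$ is empty have value zero, and we ignore them. A \emph{triangle} is a triple $(i,j,k)$ such that $(i,k)$ is requested and $j\in R_i\cap C_k$. We say that a pair has been \emph{processed} once some computer has learned all its triangles, with their entries of $A$ and $B$, and has computed $X_{ik}$.

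\subsection{Moving data}

All communication consists of operations on lists. A \emph{record} has $O(1)$ words, some of which form its \emph{key}. The records with a given key form a \emph{batch}. For a polynomially bounded $\Lambda\ge1$, a \emph{$\Lambda$-phase} is an exchange in which every computer sends and receives $O(\Lambda)$ words, in a pattern that does not depend on the input. By edge-coloring this pattern, a $\Lambda$-phase takes $O(\Lambda)$ rounds.

\begin{lemma}\label{lem:lists}
Suppose each computer holds $O(\Lambda)$ records. Each of the following operations takes $O(\log^2 n)$ $\Lambda$-phases and leaves $O(\Lambda)$ records on each computer.
\begin{enumerate}[label=(\alph*)]
\item In every batch, number the records in sorted order, and give each record the size of the batch and a copy of its first record.
\item Hand every batch to a single computer, which replaces it by new records determined by the batch. Here each batch must have size $O(\Lambda)$ and produce $O(\Lambda)$ records, and $O(p\Lambda)$ records may be produced in total.
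\end{enumerate}
\end{lemma}

\begin{proof}
We can sort by running Batcher's network on the computers, with each comparator merging and splitting two padded lists of equal length; see~\cite[Section~5.3.4]{Knuth}. After sorting by key, (a) is a segmented prefix computation in both directions, which takes $O(\log n)$ phases.

For (b), sort with lists at least as long as the bound on the batch size. Every batch then lies on at most two consecutive computers, and the first of them collects it. It remains to balance the output. For each batch, compute the number $m$ of records it will produce, and write down its key together with $m$. Sort these notes by decreasing $m$ and deal them out cyclically. The values received by one computer sum to at most the average plus the largest value, which is $O(\Lambda)$. Replace each note by $m$ dummy records with its key, and collect the batches again. Now no computer produces more records than it has collected.
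\end{proof}

We call the treatment of one batch in (b) a \emph{job}. An algorithm has \emph{load} $\Lambda$ if it consists of $\polylog n$ such operations and of local, possibly random, changes to single records. It then takes $\Lambda\polylog n$ rounds.

A job can \emph{fetch} stored objects, such as vectors or matrix rows, by name. To do so, we expand each request into one record per word using (b), and fill these in from the stored copy using (a). Since (a) allows batches of any size, it does not matter how often an object is requested. To bound the load, it therefore suffices to bound the largest job by $O(\Lambda)$ and the total size of all lists and jobs by $O(p\Lambda)$.

\subsection{Linear tasks}

Let $\F$ be a prime field whose elements fit in a word and whose order exceeds $n$ and all matrix indices.

\begin{definition}
A \emph{linear task} of dimension $D$ is a bipartite multigraph whose two sides are called \emph{sources} and \emph{targets}. Each source $u$ has a vector $x_u\in\F^D$, each target has a description, and each edge has a tag of $O(1)$ words. The tag of an edge $e=(u,v)$ and the description of $v$ determine a linear map $\Phi_e$ from $\F^D$ to a vector space associated with $v$. The goal is to compute, for each target $v$, the \emph{output}
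\[
y_v=\sum_{e=(u,v)}\Phi_e(x_u).
\]
The \emph{size} of a target is the number of words in its description and its output.
\end{definition}

The direct solution sends one vector along every edge. We will reduce the number of vectors sent by a factor $G=d^{\Omega(1)}$, while \emph{each target takes part in only a constant number of jobs}.

\subsection{High-level idea}

\paragraph{Finding triangles is a linear task.}
Let $q\approx\sqrt G$, and hash the middle indices to a range of size $D=dq$. For a requested pair $(i,k)$, the \emph{candidates} are the $j\in R_i$ whose hash value also occurs in $C_k$. Only about $d/q$ of them are false. If the pair has few triangles, its candidates can be recovered from $O(d/q)$ power sums. These sums are linear in the indicator vector of the hashed set $C_k$.

Sending such a vector for every pair would have load $d^2q$, which is worse than brute force. Saving a factor $G$ brings this down to about $d^2/q$. The power sums also have load about $d^2/q$, and this cost is paid again for every job that a target takes part in. This is why the number of such jobs has to be much smaller than $G$.

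Pairs with many triangles are easier. A random sample of middle indices sorts them into tiles in which rows and columns are heavily reused.

\paragraph{Linear tasks can be split.}
We collect the targets into bundles that fit on one computer. Within a bundle we form groups of up to $g$ edges, and send only the sum of the $g$ source vectors of each group. This creates two new linear tasks. One computes the sums, and the other subtracts the unwanted terms.

There are more unwanted terms than original edges, but we control their structure. With the right groups, both new tasks fall apart into $Q$ pieces. No target is duplicated in the process, and a source occurs in only about $Q^{2/\lambda}$ pieces, where $\lambda$ is a constant of our choice. We take $Q$ to be a small power of $d$. After a constant number of levels every piece fits on one computer, and each source has been copied only $n^{O(1/\lambda)}$ times.

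Subtraction is applied only to information about indices. Matrix entries are only copied, multiplied, and added, so any semiring will do.

\section{Splitting one task}\label{sec:split}

Let $w,\lambda,g,t,M$ be positive integers, and put $Q=2^w$. Consider an array with $w$ rows and $\lambda$ columns. A \emph{window} is a set of cells that contains exactly one cell of each row. Reading a binary array $z$ through a window $P$, from top to bottom, gives a string $z|_P\in\{0,1\}^w$. As in~\cite{BG}, we need windows with small overlaps.

\begin{lemma}\label{lem:windows}
There are windows $P_1,\dots,P_g$ with $\sum_{s\ne s'}2^{|P_s\cap P_{s'}|}\le g^2Q^{2/\lambda}$.
\end{lemma}

\begin{proof}
Two independent uniform windows meet in each row independently with probability $1/\lambda$. So for random windows each summand has expectation $(1+1/\lambda)^w\le e^{w/\lambda}\le Q^{2/\lambda}$.
\end{proof}

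All computers find the same such family by exhaustive search. Now let $H$ be a linear task with $N$ edges and maximum degree at most $t$, where
\begin{equation}\label{eq:room}
Q^{\lambda+1}\,g\,t\,\log^2 n\;\le\; M\;<\;N\;\le\; n^{2}.
\end{equation}
We \emph{split} $H$ as follows.

\paragraph{Bundles.}
Number the edges in the order of their targets. A target whose first edge has number $m$ goes, with all its edges, into \emph{bundle} $\lceil m/M\rceil$. There are at most $2N/M$ bundles, each with at most $2M$ edges.

\paragraph{Labels.}
Each source $u$ draws a \emph{slot} $s(u)\in[g]$, a binary $w\times\lambda$ array $a(u)$, and a \emph{class} $b(u)\in[Q]$. Each target $v$ draws a \emph{class} $c(v)\in\{0,1\}^w$. All choices are uniform and independent. For an edge $e=(u,v)$, let $z(e)$ be the array obtained from $a(u)$ by overwriting the window $P_{s(u)}$ with $c(v)$. The \emph{type} of $e$ is the triple $(b(u),z(e),s(u))$.

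\paragraph{Groups.}
Within each bundle, number the edges of each type $1,2,\dots$. A \emph{group} is a maximal nonempty set of edges that have the same bundle, the same source class $b(u)$, the same array $z(e)$, and the same number. The edges of a group have distinct slots, so there are at most $g$ of them. For a group $\Gamma$ put
\[
x_\Gamma=\sum_{(u,v)\in\Gamma}x_u,
\]
and write $\Gamma(e)$ for the group that contains $e$.

\paragraph{Children.}
We define $2Q$ linear tasks, from which isolated vertices are omitted.
\begin{itemize}[label=--]
\item For $b\in[Q]$, the \emph{sum child} $b$ has groups as its targets. For every edge $e=(u,v)$ of $H$ with $b(u)=b$, it has an edge from $u$ to $\Gamma(e)$ that carries the identity map.
\item For $c\in\{0,1\}^w$, the \emph{correction child} $c$ has the targets of class $c$. For every edge $e=(u,v)$ of $H$ with $c(v)=c$, and every other edge $(u',v')\in\Gamma(e)$, it has an edge from $u'$ to $v$ that carries the map $-\Phi_e$.
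\end{itemize}
Every group $\Gamma$ is a target of exactly one sum child, and its output there is $x_\Gamma$. Every target $v$ of $H$ lies in at most one correction child. Let $y'_v$ be its output there, or zero if it lies in none. By linearity,
\begin{equation}\label{eq:identity}
y_v=\sum_{e=(u,v)}\Phi_e\bigl(x_{\Gamma(e)}\bigr)+y'_v .
\end{equation}

The reason for this choice of groups is as follows. The label of a source determines $z(e)$ everywhere except in the source's own window. That window holds the class of its own target, which is unconstrained, as it must be in an arbitrary graph. The classes of the other targets in the group appear in other windows, and so the label of the source nearly determines them.

\begin{lemma}\label{lem:split}
Under \eqref{eq:room}, the following hold with high probability.
\begin{enumerate}[label=(\arabic*)]
\item Every source of $H$ occurs in at most $2g^2Q^{2/\lambda}$ children.
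\item The children have maximum degree at most $gt$, and at most $gN$ edges in total.
\item There are at most $10N/g$ groups.
\item Every child has at most $3gN/Q$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A source $u'$ occurs in one sum child. Suppose that it occurs in correction child $c$. Then some group contains distinct edges $e'=(u',v')$ and $e=(u,v)$ with $c(v)=c$. Put $s=s(u)$. Then $s\ne s(u')$ and
\[
c=z(e)|_{P_s}=z(e')|_{P_s}.
\]
The array $z(e')$ agrees with $a(u')$ outside $P_{s(u')}$. Given $u'$ and $s$, there are therefore at most $2^{|P_s\cap P_{s(u')}|}$ possible values of $c$. Summing over $s\ne s(u')$ and applying Lemma~\ref{lem:windows}, we find that $u'$ occurs in at most $g^2Q^{2/\lambda}$ correction children.

(2) The sum children have $N$ edges in total, source degrees at most $t$, and target degrees at most $g$. A correction edge comes from an ordered pair of distinct edges in one group, and each edge of $H$ takes each of the two roles at most $g-1$ times. Hence the correction children have at most $(g-1)N$ edges, and degrees at most $(g-1)t$.

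(3) We use the following Chernoff bound: a sum of independent indicators with mean $\mu$ exceeds $2\mu+\theta$ with probability at most $e^{-\theta/3}$. There are $T=Q^{\lambda+1}g$ types. The type of an edge is uniform, and the types of the edges in a matching are independent.

The bundles do not depend on the labels. By K\H{o}nig's theorem, the edges of a bundle can be partitioned into $t$ matchings. Apply the bound to each matching with $\theta=O(\log n)$, and take a union bound. With high probability, each type occurs in each bundle at most
\[
4M/T+O(t\log n)\le 5M/T
\]
times, where the inequality follows from \eqref{eq:room}. A bundle then has at most $Q^{\lambda+1}\cdot 5M/T=5M/g$ groups. Multiplying by $2N/M$ gives the claim.

(4) Partition all edges of $H$ into $t$ matchings and argue in the same way. With high probability, each source class and each target class is incident to at most $2N/Q+O(t\log n)\le 3N/Q$ edges. This bounds the size of a sum child, and $g$ times this bounds the size of a correction child.
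\end{proof}

\section{Splitting repeatedly}\label{sec:repeat}

\subsection{Parameters}

Define the constants
\[
\lambda=\lceil 200/\eps\rceil,\qquad r=\lceil 24\lambda/\eps\rceil,\qquad \gamma=\frac{2^{-r}}{24\lambda},
\]
so that $\gamma=2^{-O(1/\eps^2)}$. Set
\[
M=\lceil d^{1/2}\rceil,\qquad t_0=\lceil d^{1/8}\rceil,\qquad w=\Bigl\lfloor\frac{\log d}{4\lambda+4}\Bigr\rfloor,\qquad Q=2^w,\qquad G=\lfloor d^{\gamma}\rfloor .
\]
For large $d$ we have $d^{1/(6\lambda)}\le Q\le d^{1/(4\lambda+4)}$. Since $24\lambda/\eps\le r\le 25\lambda/\eps$, it follows that
\begin{gather}
Q^{r/2}\ge d^{2/\eps}\ge n^2,\qquad Q^{2r/\lambda}\le d^{r/(2\lambda^2)}\le d^{1/16},\label{eq:Q}\\
Q^{\lambda+1}\le d^{1/4},\qquad G^{2^r}\le d^{1/(24\lambda)}\le\min\{Q^{1/4},\,d^{1/128}\}.\label{eq:G}
\end{gather}
A split multiplies the number of edges by the group size, so deeper levels need larger groups. On level $\ell$ we use the group size and degree bound
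\[
g_\ell=G^{2^\ell},\qquad t_\ell=t_0\,G^{2^\ell-1}.
\]
These satisfy $g_0g_1\cdots g_{\ell-1}=g_\ell/G$ and $t_{\ell+1}=g_\ell t_\ell$.

\subsection{Final algorithm for linear tasks}

\begin{lemma}\label{lem:linear}
Consider a linear task of dimension $D\ge d$ with at most $p$ sources and at most $pd$ edges. Suppose it has $V$ targets, each of degree at most $t_0$ and size at most $W$, where $D$ and $W$ are polynomial in $n$. If the task is given as a balanced list of records, then with high probability it can be solved with load
\[
\Lambda=O\Bigl(\frac{dD}{G}+\Bigl(\frac Vp+\sqrt d\Bigr)W\Bigr).
\]
The graph of the task need not be known in advance.
\end{lemma}

\begin{proof}
First replace each source by copies of degree at most $t_0$. This gives at most $p+pd/t_0\le 2pd^{7/8}$ sources. The resulting task forms level $0$. A task with at most $M$ edges is a \emph{leaf}. Every other task on level $\ell<r$ is split with $g=g_\ell$ and $t=t_\ell$, using fresh randomness, and its children belong to level $\ell+1$.

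\emph{Depth.} By \eqref{eq:G}, for $\ell<r$ we have
\[
Q^{\lambda+1}g_\ell t_\ell\log^2 n\le 2d^{1/4+1/8+1/128}\log^2n\le M
\qquad\text{and}\qquad 3g_\ell\le Q^{1/2}.
\]
So Lemma~\ref{lem:split} applies inductively, and every task on level $\ell$ has degree at most $t_\ell$ and at most $pd\,Q^{-\ell/2}$ edges. There are polynomially many tasks, so with high probability its conclusions hold for all of them. By \eqref{eq:Q}, all tasks on level $r$ are leaves.

\emph{Edges and groups.} By Lemma~\ref{lem:split}(2), level $\ell$ has at most
\[
pd\,g_0\cdots g_{\ell-1}=pd\,g_\ell/G\le pd^{1+1/128}
\]
edges. By Lemma~\ref{lem:split}(3), at most $10pd/G$ groups are formed on each level.

\emph{Targets.} Each target of the original task occurs in at most one task per level. Every other target is a group formed on an earlier level. It has size $O(D)$, and it too occurs in at most one task per level. Hence the targets on all levels together have size $O(VW+pdD/G)$.

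\emph{Sources.} Every source of every task is a source of level $0$. By Lemma~\ref{lem:split}(1), \eqref{eq:Q} and \eqref{eq:G}, the number of occurrences of sources on any one level is at most
\[
2pd^{7/8}\prod_{\ell<r}2g_\ell^2Q^{2/\lambda}
\le 2^{r+1}pd^{7/8}\,G^{2^{r+1}}Q^{2r/\lambda}
=O\bigl(pd^{7/8+1/64+1/16}\bigr)=O(pd/G).
\]

\emph{Building the tasks.} We construct the levels from the top down, with one record per edge and without moving any vectors. A task is named by its path from level $0$, and a group by its task and the values that define it. A tag consists of a sign and either an original tag or a symbol for the identity map. Names, tags, and labels all have $O(1)$ words.

Using Lemma~\ref{lem:lists}(a), we count the edges of each task, form the bundles, copy the random label of each vertex to its edges, and number the edges of each type. One job per group then produces the at most $g_\ell^2$ edges that this group contributes to the children. All of this has load $O(d^{1+1/128})=O(dD/G)$.

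\emph{Evaluating the tasks.} We now go through the levels from the bottom up. For each leaf, one job fetches its edges, source vectors, and target descriptions, and computes its outputs.

In every other task, the vectors $x_\Gamma$ and the corrections $y'_v$ are already available as outputs of its children. For each bundle, one job fetches the edges of the bundle, the vectors $x_\Gamma$ of its groups, and the descriptions and corrections of its targets. It then evaluates \eqref{eq:identity}.

Each of these jobs involves at most $2M$ edges, so it has size $O(M(D+W))=O(\Lambda)$. Each group belongs to one bundle, and each occurrence of a source or a target is handled by at most one job. By the counts above, all jobs together have size $O(pdD/G+VW)=O(p\Lambda)$.
\end{proof}

\section{Handling the requested pairs}\label{sec:pairs}

We return to the instance of Section~\ref{sec:instance}. Put
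\[
q=\lceil d^{\gamma/2}\rceil,\qquad \tau=\lceil d/q\rceil,\qquad D=dq.
\]
A requested pair $(i,k)$ is \emph{light} if $|R_i\cap C_k|\le\tau$, and \emph{heavy} otherwise. The computers do not know which pairs are light.

\subsection{Light pairs}

\begin{lemma}\label{lem:light}
With load $O(d^{2-\gamma/2})$ we can process and mark a set of requested pairs that, with high probability, contains all light pairs.
\end{lemma}

\begin{proof}
Draw a hash function $h$ from the middle indices to $[D]$ from a universal family, so that two distinct indices collide with probability at most $1/D$. Its description has $O(1)$ words and is copied to everyone. The candidates of a pair $(i,k)$ are
\[
S_{ik}=\{j\in R_i: h(j)\in h(C_k)\}\supseteq R_i\cap C_k .
\]
The expected number of candidates outside $C_k$ is at most $d^2/D\le\tau$. By Markov's inequality, a light pair has $|S_{ik}|\le3\tau$ with probability at least $1/2$.

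Let $x_k\in\F^D$ be the indicator vector of the set $h(C_k)$. For $m=0,1,\dots,3\tau$, define
\begin{equation}\label{eq:sums}
\sigma_m(i,k)=\sum_{j\in R_i}j^m\,x_k[h(j)]=\sum_{j\in S_{ik}}j^m\in\F .
\end{equation}
Given $R_i$ and $h$, these values are linear in $x_k$. We compute them with the following linear task.

The sources are the nonzero columns $k$ of $B$, with vectors $x_k$. Divide the requested pairs of each row $i$ into as few portions of size at most $t_0$ as possible. Each portion is a target with description $(R_i,h)$, and its output has $3\tau+1$ coordinates for each of its pairs. A pair $(i,k)$ is an edge from $k$ to its portion, tagged with its position in the portion. The map on this edge writes the values \eqref{eq:sums} in the coordinates of the pair and zeros elsewhere.

This task can be set up with one job per row and one per column. It has $V\le 2pd/t_0$ targets. Since $t_0\ge q$, each has size $W=O(d+t_0\tau)=O(t_0\tau)$. Lemma~\ref{lem:linear} solves it with load
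\[
O\bigl(d^2q/G+d\tau+\sqrt d\,t_0\tau\bigr)=O(d^{2-\gamma/2}).
\]

The characteristic of $\F$ exceeds $d$, so $\sigma_0(i,k)$ reveals $|S_{ik}|$. If $|S_{ik}|\le3\tau$, Newton's identities recover the polynomial $\prod_{j\in S_{ik}}(Z-j)$ from the power sums. Distinct indices are distinct in $\F$, so this determines $S_{ik}$. For each such pair that is not yet marked, one job fetches $A_{ij}$ and $B_{jk}$ for all $j\in S_{ik}$, with absent entries read as zero. It processes the pair and marks it. These jobs have total size $O(pd\tau)$.

We repeat the procedure $O(\log n)$ times independently. With high probability every light pair is then marked.
\end{proof}

\subsection{Heavy pairs}

\begin{lemma}\label{lem:heavy}
Any given set of heavy pairs can be processed with load $O(d^{3/2}q\log n)$, with high probability.
\end{lemma}

\begin{proof}
Sample each middle index independently with probability $c\log n/\tau$, for a large constant $c$. To do so, key the entries of $A$ and $B$ by their middle index, and let the first record of each batch toss the coin. With high probability, $R_i\cap C_k$ contains a sampled index for every heavy pair $(i,k)$, and every $R_i$ and every $C_k$ contains $O(q\log n)$ sampled indices.

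Let $m=\lceil\sqrt d\,\rceil$. For a sampled $j$, divide the at most $d$ rows $i$ with $A_{ij}\ne0$ into at most $m$ blocks of size at most $m$. Do the same with the columns $k$ such that $B_{jk}\ne0$, and store the block numbers with the entries. A \emph{tile} consists of a sampled index, one of its row blocks, and one of its column blocks.

Each given pair $(i,k)$ fetches the sampled entries of row $i$ of $A$ and of column $k$ of $B$. This has load $O(dq\log n)$. The pair then finds the smallest sampled $j\in R_i\cap C_k$, and joins the tile of $j$ whose blocks contain $i$ and $k$.

One job per tile fetches all the rows and columns of that tile in full, and processes the pairs that joined it. Such a job has size $O(d^{3/2})$. Each of the at most $2p$ rows and columns has at most $d$ entries and belongs to $O(mq\log n)$ tiles. So the jobs have total size $O(pd^{3/2}q\log n)$.
\end{proof}

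\section{Putting things together}

Apply Lemma~\ref{lem:light}, and then apply Lemma~\ref{lem:heavy} to the unmarked pairs. With high probability, this processes all requested pairs with load
\[
\Lambda=O(d^{2-\gamma/2}).
\]
We prove both theorems with $\delta=\gamma/5$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run this algorithm with $p=n$. Then pad the results of each of the $n$ rows to exactly $d$ records, and sort them. The results of row $i$ now occupy known positions, so one more phase delivers them to computer $i$. The number of rounds is $d^{2-\gamma/2}\polylog n$, which is $O(d^{2-\delta})$ because $d\ge n^{\eps}$.
\end{proof}

For the CONGEST model we use the expander decomposition framework of~\cite{CPSZ}, through the following two results.
\begin{itemize}[label=--]
\item \emph{Decomposition}~\cite{CS19}. For every constant $\eta>0$, the nodes of a graph can be partitioned in $n^{\eta}\polylog n$ rounds, with high probability, so that each part induces a subgraph of conductance at least $1/\polylog n$, and at most half of the edges join different parts.
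\item \emph{Routing}~\cite{GKS,CS20}. Consider a graph with at most $n$ nodes and conductance at least $1/\polylog n$, and let $L\ge1$. If each node $v$ is the sender and the recipient of at most $L\deg(v)$ words, then all words can be delivered in $L\,n^{o(1)}$ rounds.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:congest}]
Initially all edges are \emph{active}. Decompose the graph of active edges with $\eta=\eps/2$, and call an active edge \emph{internal} if both its ends lie in the same part. We will list every triangle of the network that contains an internal edge, and then deactivate the internal edges. After $O(\log n)$ such iterations no edge is active, so all triangles have been listed.

Call a node \emph{weak} if it has fewer than $\Delta^{1-\gamma/4}$ internal edges, and \emph{strong} otherwise. Every weak node sends its internal edges to all its neighbors in the network, which takes $O(\Delta^{1-\gamma/4})$ rounds. If a triangle contains an internal edge with a weak end, the opposite node now reports it.

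It remains to handle the internal edges between strong nodes. All parts do this in parallel, each using only its own internal edges. Consider a part with $p$ strong nodes. Its diameter is $\polylog n$, so along a breadth-first tree we can compute $p$ and give its nodes consecutive routing addresses, with the strong nodes first.

Let $A$ consist of the rows of these strong nodes in the adjacency matrix of the whole network, and let $B$ be the transpose of $A$. Request the internal edges between the strong nodes. This is an instance as in Section~\ref{sec:instance}, with $d=\Delta$ and with the strong nodes as computers, and they already hold the input. Processing a pair reveals all triangles on that edge to some node, which reports them.

The algorithm consists of $\polylog n$ $\Lambda$-phases. Every strong node has at least $\Delta^{1-\gamma/4}$ internal edges, so each phase is a routing problem with
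\[
L=O\bigl(\Lambda/\Delta^{1-\gamma/4}\bigr)=O\bigl(\Delta^{1-\gamma/4}\bigr).
\]
The decompositions take $n^{\eps/2}\polylog n\le\sqrt\Delta\,\polylog n$ rounds. In total we use $\Delta^{1-\gamma/4}n^{o(1)}=O(\Delta^{1-\delta})$ rounds.
\end{proof}

\end{document}
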